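# On the Complexity of Single-Index Omniprediction in the Agnostic Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how hard it is to find one monotone single-index model whose probability estimates compete, up to error $\epsilon$, with the best linear predictor under every matching loss. Such a model was recently shown to exist, but the known efficient learner combines about $\epsilon^{-2}$ models. We prove that finding a single one is PPAD-complete. We also give a learner that finds one in dimension $d$ in time $d\cdot 2^{\tilde O(1/\sqrt\epsilon)}$, from $\tilde O(\epsilon^{-5/2})$ examples, for all monotone links at once. Given the recent quasilinear PCP for PPAD, lowering the exponent $1/2$ would solve End-of-Line instances of size $N$ in time $2^{N^{1-\Omega(1)}}$. Both bounds come from the fact that the best use of a score is to calibrate it and then apply the Bayes decision rule.

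## 1 Introduction

A common way to estimate probabilities is to fit a linear score and pass it through a monotone function. Logistic regression has this form, and so does a linear SVM followed by isotonic regression. The result is called a *single-index model*. Its estimates are often handed to users with different loss functions, and ideally none of them would gain by training a linear predictor of their own.

When the labels really follow a single-index model, the true model has this property. In the agnostic setting, different losses prefer different weight vectors, and it is not clear that one vector can serve them all. Hu, Tian and Yang (2025) gave an efficient learner that combines about $\epsilon^{-2}$ single-index models, and asked whether one is enough. Bateni et al. (2026) proved that one is enough, but did not give an efficient way to find it.

In this paper we determine the complexity of finding that model. There is no polynomial-time algorithm unless all of PPAD can be solved in polynomial time, and our upper and conditional lower bounds meet at $2^{\epsilon^{-1/2\pm o(1)}}$.

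**Summary of Notation**

- $\mathcal B$ is the Euclidean unit ball in $\mathbb R^d$, and $\mathcal P$ is an arbitrary distribution of $(X,Y)\in\mathcal B\times\{0,1\}$.
- A *link* is a nondecreasing function $\sigma:[-1,1]\to[0,1]$. It is *regular* if all its difference quotients lie in $[1/4,3/4]$.
- A single-index model (SIM) is a function $f(x)=u(w\cdot x)$, where $u$ is a link and $w\in\mathcal B$.
- With $\Phi_\sigma(s)=\int_{-1}^s\sigma$, the *matching loss* of an action $s\in[-1,1]$ is $\ell_\sigma(s,y)=\Phi_\sigma(s)-y(s+1)$.
- A rule $K:\mathcal B\to[-1,1]$ has loss $L(K,\sigma)=\mathbb E\,\ell_\sigma(K(X),Y)$. We write $L(w,\sigma)$ for the rule $w\cdot x$, and $\mathrm{OPT}(\sigma)=\min_{w\in\mathcal B}L(w,\sigma)$.
- The *Bayes action* $k_\sigma(p)$ is the smallest minimizer of $\Phi_\sigma(s)-ps$.

**Interpretations of a Single Score**

The guarantee studied by Hu et al. is the following.

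**Definition 1.** A function $f:\mathcal B\to[0,1]$ is an *$\epsilon$-omnipredictor* if $L(k_\sigma\circ f,\sigma)\le \mathrm{OPT}(\sigma)+\epsilon$ for every link $\sigma$.

Our lower bound for learners applies to a much weaker goal. The learner only names a score, and each user may process that score in any way.

**Definition 2.** A vector $w\in\mathbb R^d$ is *$\epsilon$-sufficient* if for every regular link $\sigma$ there is a measurable $k:\mathbb R\to[-1,1]$ with $L(k(w\cdot x),\sigma)\le\mathrm{OPT}(\sigma)+\epsilon$.

If a SIM is an $\epsilon$-omnipredictor, then its weight vector is $\epsilon$-sufficient.

We approach both notions through the work of Gao, Parameswaran and Peng (2017), who measure calibration by
$$c(f)=\sup_{p_1<p_2}\big|\mathbb E[(Y-f(X))\mathbf 1_{p_1<f(X)\le p_2}]\big|.$$
They show that isotonic regression makes this measure zero on a sample, that it generalizes as well as thresholds of $f$ do, and that the Bayes rule is the best way to act on a calibrated estimate. They also read the algorithm of Kakade et al. (2011) as a loop that alternates fitting and calibrating. Our lower bound shows that a sufficient vector is forced to be an approximate fixed point of such a loop. Our upper bound looks for the fixed point among links, which have far shorter descriptions than weight vectors.

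**Paper Outline**

Section 2 states the hardness result (Theorem 1), describes the hard distribution, and explains the role of calibration. Section 3 gives the matching algorithm (Theorem 2) and its applications. All proofs are in the appendix.

**Related Work**

Omnipredictors were introduced by Gopalan et al. (2022). Gopalan et al. (2023) obtained them for matching losses from calibration and multiaccuracy. The learner of Hu et al. (2025) builds on the Isotron (Kalai and Sastry, 2009), and its dimension-free sample bound for Lipschitz links is $\tilde O(\epsilon^{-4})$.

The closest work is that of Bateni et al. (2026), to whom the existence of single-index omnipredictors is due. They prove it with $\epsilon=0$ for every compact family of continuous links. For losses generated by smooth, strongly convex entropies they also give a finite search that uses $\tilde O(\epsilon^{-2})$ examples. They note that efficient learning is not established. We know of no earlier hardness result for this problem.

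PPAD-hardness is known for online calibration with many outcomes (Hazan and Kakade, 2012) and for performative prediction (Anagnostides et al., 2026). Here the labels are binary and the distribution is fixed. Our Lemma 2 follows the usual proof of Ky Fan's (1972) minimax inequality. Lemma 3 is the classical approximation of a convex function by tangents, with the tangents chosen by Minty's (1962) parametrization.

## 2 A Single Score: Motivation & Impossibility Result

### 2.1 Impossibility result for efficient learning

End-of-Line is the problem that defines PPAD. We know of no algorithm that solves its instances of size $N$ in time $2^{N^{1-\Omega(1)}}$.

**Theorem 1.**

1. *Given $1/\epsilon$ in unary and a finitely supported $\mathcal P$, listed with rational points and probabilities, it is PPAD-hard to find a SIM that is an $\epsilon$-omnipredictor. This holds even if only regular links are tested.*
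2. *Suppose a learner, given i.i.d. examples from any $\mathcal P$, returns an $\epsilon$-sufficient vector with probability at least $2/3$. If it runs in time $\mathrm{poly}(d,1/\epsilon)$, then End-of-Line has a randomized polynomial-time algorithm.*
3. *If such a learner runs in time $2^{O(\epsilon^{-\beta})}\mathrm{poly}(d)$ for a constant $\beta>0$, then End-of-Line has a randomized algorithm with running time $2^{\tilde O(N^{2\beta})}$.*

Part 3 uses the quasilinear PCP for PPAD, which at present is a preprint (OpenAI, 2026). Nothing else in this paper depends on it. For learners that return single-index omnipredictors, parts 2 and 3 need success only on finitely supported distributions.

### 2.2 A game inside a dataset

We reduce from polymatrix games of degree three with $G$ players and two actions each. A mixed profile is a vector $\xi\in[-1,1]^G$. Up to terms that do not involve $\xi_i$, player $i$ receives $\xi_i\Delta_i(\xi)$, where
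$$\Delta_i(\xi)=b_i+\sum_jA_{ij}\xi_j .$$
Each row and column of $A$ has at most three nonzero entries. After rescaling payoffs by a constant, $|b_i|+\sum_j|A_{ij}|\le1$. The *regret* of player $i$ is $|\Delta_i(\xi)|-\xi_i\Delta_i(\xi)$.

**Example 1.** Fix such a game and a rational $0<\gamma\le2^{-14}$. Put
$$\lambda=\gamma^3,\qquad h=\frac{\gamma^8}{G},\qquad H=\frac1{16G},\qquad I=[-\tfrac14,\tfrac14].$$
For $i=1,\dots,G$, with $e_i$ the standard basis of $\mathbb R^G$, put
$$t_i=2iH,\qquad c_i=t_i-2hb_i,\qquad z_i=-e_i-2\sum_jA_{ij}e_j .$$
Let $\phi$ be the odd function with $\phi(r)=\max\{0,\min(r,1,3-r)\}$ for $r\ge0$, and let
$$a(s)=-h\,\phi\big(s/(2h)\big).$$
Then $a$ is $\frac12$-Lipschitz, $|a|\le h$, $a$ vanishes outside $[-6h,6h]$, and $\int a=0$.

Define a measure $\mu$ on pairs $(t,z)\in\mathbb R\times\mathbb R^G$, and a function $m$, by adding up the following uniform pieces.

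| Piece | $t$ | $z$ | Weight | $m$ |
|---|---|---|---|---|
| background | $I$ | $0$ | density $1$ | $t$ |
| probe $i$ | $[t_i-\gamma h,\,t_i+\gamma h]$ | $e_i$ | density $1/3$ | $t$ |
| wave $i$ | $[c_i-6h,\,c_i+6h]$ | $z_i$ | density $\lambda$ | $t+a(t-c_i)/\lambda$ |
| anchor $i$ | $I$ | $\zeta e_i,\ \zeta\in I$ | total mass $\lambda h$ | $t$ |

The total mass $Z$ lies in $[1/2,1]$, and $|m|\le1$. The distribution $\mathcal P$ draws $(t,z)$ from $\mu/Z$, sets $X=(2t,z/6)\in\mathcal B$, and sets $Y=1$ with probability $(1+m)/2$.

### 2.3 The role of calibration

We first explain informally why this example is hard. Suppose that $u(w\cdot x)$ is calibrated and $u$ is strictly increasing. Among rules that see only $w\cdot x$, the Bayes rule is the best. For the user whose link is $u$ itself, the Bayes rule returns $w\cdot x$. No processing helps this user, so $w$ can be sufficient only if it nearly minimizes the matching loss of its own calibration curve.

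In Example 1, the anchors force the score to be a multiple of $t+h\,\xi\cdot z$ with $h\xi$ small. Wave $i$ then puts a copy of $a$ on the calibration curve, at a position that depends linearly on $\xi$. Probe $i$ makes the best value of $h\xi_i$ cancel the height of that copy where the probe lands. Together they give
$$\xi_i\approx\phi(\xi_i+\Delta_i(\xi)),$$
which is the equilibrium condition of the game.

**Using a Calibrated Score in Decision Making**

Calibration also gives a formula for the value of a score. A matching loss is an integral of cost-sensitive classification losses:
$$L(K,\sigma)=\int_{-1}^1\mathbb E\big[(\sigma(r)-Y)\mathbf 1_{K(X)>r}\big]\,dr. \tag{1}$$
Accordingly, define
$$C_w(p)=\inf_{\tau\in\mathbb R}\mathbb E\big[(p-Y)\mathbf 1_{w\cdot X>\tau}\big],\qquad R(w,\sigma)=\int_{-1}^1C_w(\sigma(r))\,dr .$$
Taking $\tau=r$ shows that $R(w,\sigma)\le L(w,\sigma)$. The next claim restates known properties of isotonic regression (Gao et al., 2017; Brümmer and du Preez, 2013; Hu et al., 2025).

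**Claim 1.** *Let $\mathcal P$ be finitely supported, and let $f=u(w\cdot x)$ be the isotonic regression of $Y$ on $w\cdot X$, with $u$ extended to a nondecreasing step function. Then $c(f)=0$, and for every link $\sigma$,*
$$L(k_\sigma\circ f,\sigma)=R(w,\sigma)=\min_{k\text{ nondecreasing}}L(k(w\cdot x),\sigma).$$

## 3 Finding a Single-Index Omnipredictor

### 3.1 The approximation scheme

**Theorem 2.** *Let $0<\epsilon,\delta\le1/2$. There is a learner that uses*
$$O\big(\epsilon^{-5/2}\log(1/\epsilon)+\epsilon^{-2}\log(1/\delta)\big)$$
*examples and*
$$d\cdot2^{O(\epsilon^{-1/2}\log(1/\epsilon))}\cdot\mathrm{polylog}(1/\delta)$$
*arithmetic operations. For every $\mathcal P$, with probability at least $1-\delta$, it returns a SIM $f$ that is an $\epsilon$-omnipredictor and satisfies $c(f)\le\epsilon$.*

The learner runs through a fixed list of links, each described by $O(\epsilon^{-1/2})$ numbers. For each link it fits a linear score and calibrates that score on held-out data. It returns the candidate whose worst excess loss over the list is smallest. The main work is to prove that some candidate on this short list is good for all links at once.

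### 3.2 Applications of Theorem 2 and its proof

#### 3.2.1 The optimal exponent

Assume that End-of-Line has no randomized $2^{N^{1-\Omega(1)}}$-time algorithm. By Theorems 1 and 2, the infimum of the exponents $\beta$ for which time $2^{O(\epsilon^{-\beta})}\mathrm{poly}(d)$ is achievable is exactly $1/2$. The answer is the same for the weak goal of Definition 2 and the strong goal of Theorem 2.

#### 3.2.2 Completeness for PPAD

The fixed point used in the proof of Theorem 2 also places the problem in PPAD.

**Claim 2.** *The problem in part 1 of Theorem 1 reduces in polynomial time to End-of-Line. It is therefore PPAD-complete.*

#### 3.2.3 Implications for algorithm design

Unless PPAD is easy, no polynomial-time method of selecting or averaging the weight vectors visited by the Isotron always yields a sufficient vector. An efficient learner has to keep more than one score. It can, however, keep far fewer than the $\epsilon^{-2}$ scores of Hu et al.

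**Claim 3.** *In time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ one can learn, with probability at least $1-\delta$, an $\epsilon$-omnipredictor that depends on $x$ only through the indicators of $O(\epsilon^{-1/2})$ halfspaces.*

## 4 Conclusion

One calibrated linear score can serve every matching loss, but finding it is as hard as finding a Nash equilibrium. We gave a learner with running time $d\cdot2^{\tilde O(1/\sqrt\epsilon)}$ and a conditional lower bound with the same exponent. We do not know whether two scores can be found in polynomial time, or whether the sample size in Theorem 2 can be lowered to $\tilde O(\epsilon^{-2})$.

## Appendix

### Proof of Theorem 1

We use two results about the games of Section 2.2.

**Fact A** (Rubinstein, 2018, Theorem 1). *For some constant $\epsilon_0\in(0,1)$, it is PPAD-hard to find a profile in which every player has regret at most $\epsilon_0$.*

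**Fact B.** *There are constants $\epsilon_1,\delta_1>0$ and a polynomial-time reduction from End-of-Line instances of size $N$ to games with $\tilde O(N)$ players. Any profile in which all but a $\delta_1$ fraction of the players have regret at most $\epsilon_1$ yields a solution.*

OpenAI (2026) proves Fact B for generalized circuits. The proof of Theorem 2 of Babichenko et al. (2016) converts the circuits to games.

The core of our reduction is the following lemma.

**Lemma 1.** *In Example 1, let $\epsilon=G\lambda h^3=\gamma^{27}/G^2$. From any rational $\epsilon$-sufficient $w$, one can compute in polynomial time a profile with average regret at most $2^{11}\gamma$.*

*Proof.* Write a regular link as $\sigma=(1+g)/2$, and define
$$\Psi(s)=\int_0^sg,\qquad J(K)=\int(\Psi(K)-mK)\,d\mu .$$
Then $L(K,\sigma)$ equals $J(K)/(2Z)$ plus a term independent of $K$. If $\|v'\|_\infty\le h$, then $t+v'\cdot z$ is the linear predictor with weight vector $(1/2,6v')\in\mathcal B$. So for each regular link, sufficiency gives a $k$ such that
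$$J(k(w\cdot x))\le J(t+v'\cdot z)+2\epsilon\qquad\text{whenever }\|v'\|_\infty\le h. \tag{2}$$

*Step 1: the score is close to a multiple of $t$.* Apply (2) with $g(s)=s$ and $v'=0$. This gives
$$\int(k(w\cdot x)-m)^2d\mu\le\int(t-m)^2d\mu+4\epsilon\le 16Gh^3/\lambda . \tag{3}$$
Write $w\cdot x=\omega_0t+\omega\cdot z$. Let $\kappa_i=\min(1,|\omega_i/\omega_0|)$, with $\kappa_i=1$ if $\omega_0=0$.

On anchor $i$, the score is invariant under a translation of $(t,\zeta)$ by $(\kappa_i/4,\kappa')$ for some $|\kappa'|\le1/4$. At least a quarter of the square $I^2$ stays inside $I^2$ under this translation. The squared errors at a point and at its translate add up to at least $\kappa_i^2/32$. Hence the mean squared error on the anchor is at least $\kappa_i^2/256$.

Each anchor has mass $\lambda h$, so (3) gives $\sum_i\kappa_i^2\le2^{12}Gh^2/\lambda^2<1$. Therefore $\omega_0\ne0$, and the score is a nonzero multiple of
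$$S=t+v\cdot z,\qquad v=\omega/\omega_0 .$$
With $\xi=v/h$ we have
$$\|v\|_2^2\le2^{12}\gamma^{10}/G,\qquad \|\xi\|_2^2\le2^{12}\gamma^{-6}G. \tag{4}$$

*Step 2: a link that imitates the calibration curve.* On wave $i$ we have $S=t+\theta_i$, where $\theta=-v-2Av$. The absolute row sums of $A$ are at most $1$ and its absolute column sums are at most $3$. So $\|A\|_2\le\sqrt3$ and $\|\theta\|_2\le5\|v\|_2$.

Call $i$ *good* if $|v_i|,|\theta_i|\le H/2$, and *bad* otherwise. By (4), the number of bad indices is at most
$$26\|v\|_2^2\cdot4/H^2\le2^{27}\gamma^{10}G\le\gamma^8G. \tag{5}$$
From now on let
$$g(s)=s+\sum_{i\text{ good}}a(s-c_i-\theta_i).$$
The windows $[t_i-H,t_i+H]$ lie in $I$ and have disjoint interiors. For good $i$, window $i$ contains the support of the $i$th summand and the values of $S$ on probe $i$, because $8h\le H/2$. Thus $g(s)-s$ is $\frac12$-Lipschitz, is bounded by $h$, and vanishes outside $I$. In particular, $(1+g)/2$ is a regular link.

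Let $B(s,t)=\int_{g^{-1}(t)}^s(g(r)-t)\,dr$. It differs from $\Psi(s)-ts$ by a function of $t$. Since the slopes of $g$ lie in $[1/2,3/2]$,
$$\tfrac13(g(s)-t)^2\le B(s,t)\le(g(s)-t)^2,\qquad B(s',g(s))\ge\tfrac14(s'-s)^2. \tag{6}$$

For a rule $K$, let $K_0(t)$ be its value on the background and $K_i(t)$ its value on wave $i$. Let $\mu'$ be $\mu$ without the background. Up to a constant, $J=J_1+J_2$, where
$$J_1(K)=\int_I(\Psi(K_0)-tK_0)\,dt-\sum_{i\text{ good}}\int a(t-c_i)K_i(t)\,dt,$$
$$J_2(K)=\int B(K,t)\,d\mu'-\sum_{i\text{ bad}}\int a(t-c_i)(K_i(t)-t)\,dt .$$
Let $K=k(S)$ be the rule that (2) provides for this link. We compare it with
$$K'=t+v'\cdot z,\qquad v_i'=g^{-1}(t_i)-t_i ,$$
which is allowed because $|v_i'|\le h$.

*Step 3: processing the score does not help in $J_1$.* Substituting $s=t+\theta_i$ in each good term gives
$$J_1(K)=\int_I\big(\Psi(k(s))-g(s)k(s)\big)\,ds .$$
The rules $K'$ and $S$ agree on the background and differ by a constant on each wave. Since $\int a=0$, we get $J_1(K')=J_1(S)=\int_I(\Psi(s)-g(s)s)\,ds$. By (6),
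$$J_1(K)-J_1(K')=\int_IB(k(s),g(s))\,ds\ge\tfrac14\int_I(k(s)-s)^2ds. \tag{7}$$

*Step 4: $J_2(K')$ is small.* The sum over bad indices vanishes, again because $\int a=0$. On probe $i$, the function $g(t+v_i')-t$ is $\frac12$-Lipschitz and vanishes at $t_i$, so $|g(K')-t|\le\gamma h/2$. On a wave, $|g(K')-t|\le4h$. On an anchor, $|g(K')-t|\le2h$. By (6),
$$J_2(K')\le G\Big(\tfrac{2\gamma h}{3}\cdot\tfrac{\gamma^2h^2}{4}+12\lambda h\cdot16h^2+\lambda h\cdot4h^2\Big)\le197\epsilon. \tag{8}$$

*Step 5: $J_2(K)$ pays for the distance from a fixed point.* Define $F:\mathbb R^G\to[-1,1]^G$ by $F_i(\xi)=\phi(\xi_i+\Delta_i(\xi))$, and let $\rho=\xi-F(\xi)$. For good $i$,
$$g(t_i+v_i)-t_i=v_i+a\big(2hb_i+2v_i+2(Av)_i\big)=h\rho_i .$$
So $|g(S)-t-h\rho_i|\le\gamma h/2$ on probe $i$. Apply (6), and then the inequality $(x+y)^2\ge x^2/2-y^2$ twice. On this probe,
$$\begin{aligned}\tfrac13B(K,t)&\ge\tfrac1{18}(g(S)-t)^2-\tfrac14(k(S)-S)^2\\&\ge\tfrac{h^2\rho_i^2}{36}-\tfrac{\gamma^2h^2}{72}-\tfrac14(k(S)-S)^2 .\end{aligned}$$
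Each probe has length $2\gamma h$, and the good probes occupy disjoint ranges of $S$ inside $I$.

On a bad wave, put $e=|g(K)-t|$, so that $|K-t|\le e+h$. The integrand of $J_2$ with respect to $dt$ is at least $\lambda e^2/3-h(e+h)\ge-2h^2/\lambda$. By (5), the bad waves together contribute at least $-24\gamma^8Gh^3/\lambda\ge-\epsilon$.

All other contributions are nonnegative. Therefore
$$J_2(K)\ge\frac{\gamma h^3}{18}\sum_{i\text{ good}}\rho_i^2-\frac14\int_I(k(s)-s)^2ds-2\epsilon. \tag{9}$$
Combining (2), (7), (8) and (9) gives
$$\sum_{i\text{ good}}\rho_i^2\le\frac{18\cdot201\,\epsilon}{\gamma h^3}\le2^{12}\gamma^2G .$$

*Step 6: decoding.* By Cauchy–Schwarz, the good indices contribute at most $64\gamma G$ to $\|\rho\|_1$. Since $|\rho_i|\le1+|\xi_i|$, (4) and (5) show that the bad indices contribute at most $\gamma^8G+64\gamma G$. So $\|\rho\|_1\le129\gamma G$.

Output $\bar\xi=F(\xi)$. The map $F$ is $4$-Lipschitz in $\ell_1$, so $\|\bar\xi-F(\bar\xi)\|_1\le516\gamma G$. On $[-2,2]$, the function $\phi$ clips its argument to $[-1,1]$. With $\Delta_i=\Delta_i(\bar\xi)$, this gives
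$$|\bar\xi_i-F_i(\bar\xi)|=\min\big(|\Delta_i|,\ 1-\bar\xi_i\operatorname{sign}\Delta_i\big).$$
The regret of player $i$ is the product of these two numbers, which is at most twice their minimum. The average regret is thus at most $1032\gamma$. ∎

*Part 1.* Take $\gamma=1/\lceil2^{14}G/\epsilon_0\rceil$. Then $1/\epsilon$ is polynomial in $G$, and Lemma 1 gives total regret at most $\epsilon_0$. It remains to make the support finite.

Let $M=16/\epsilon$. Split each segment of Example 1 into $M$ equal cells, and each anchor into $M^2$ equal squares. Move $X$ to the center of its cell and keep its label. The resulting distribution $\mathcal P'$ is rational and can be listed in polynomial time.

Fix any open or closed halfspace. On a given piece, either its linear form is constant, or its boundary meets the interiors of at most a $2/M$ fraction of the cells. So the move changes membership in the halfspace with probability at most $2/M$. By (1), the loss of any monotone function of any linear score changes by at most $4/M=\epsilon/4$.

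Hence, if a SIM is an $\epsilon/2$-omnipredictor for $\mathcal P'$ on regular links, its weight vector is $\epsilon$-sufficient for $\mathcal P$. Lemma 1 and Fact A finish the proof.

*Parts 2 and 3.* The distribution $\mathcal P$ has dimension $G+1$ and can be sampled efficiently, with digits generated as the learner reads them. A learner that returns single-index omnipredictors can be run on $\mathcal P'$ instead. Part 2 follows with the same $\gamma$ as above.

For part 3, use Fact B and a constant $\gamma\le2^{-14}\min(1,\epsilon_1\delta_1)$. By Markov's inequality, the decoded profile meets the requirement of Fact B. Now $\epsilon=\Theta(G^{-2})$ and $G=\tilde O(N)$, so the running time is $2^{\tilde O(N^{2\beta})}$. ∎

### Proof of Claim 1

Sort the distinct scores. Let $M_j$ be the probability of the first $j$ scores, and let $M_j^+$ be the probability of those scores together with $Y=1$. The values of $f$ are the slopes of the lower convex hull of the points $(M_j,M_j^+)$, $j\ge0$. Each level set of $f$ runs between two vertices of the hull, so $c(f)=0$.

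The set $\{f\le p\}$ ends at a vertex where a line of slope $p$ supports the hull. This vertex minimizes $M_j^+-pM_j$. Equivalently, $\mathbb E[(p-Y)\mathbf 1_{f(X)>p}]=C_w(p)$.

For each $p'$, the conditions $k_\sigma(p')>r$ and $p'>\sigma(r)$ agree for all but at most one $r$. So (1) gives the first equality. For any nondecreasing $k$, the set $\{k(w\cdot x)>r\}$ is a threshold set on the support. By (1), $k$ therefore has loss at least $R(w,\sigma)$. ∎

### Proof of Theorem 2

Let $\eta=1/\lceil20/\epsilon\rceil$. We repeatedly use the following consequence of strong convexity.

**(S)** Let $E_1,E_2$ be continuous convex functions on a compact convex set, with $\sup|E_1-E_2|\le\iota$. If $x_1$ minimizes $E_1+\eta\|\cdot\|_2^2$, and $x_2$ minimizes $E_2+\eta\|\cdot\|_2^2$ up to $\iota'$, then $\eta\|x_1-x_2\|_2^2\le2\iota+\iota'$.

Let $\Sigma$ be the simplex of probability vectors $\nu$ on $\{0,\eta,2\eta,\dots,1\}$. Let $\sigma_\nu$ be the link that takes each value $p$ on an interval of length $2\nu_p$. Comparing distribution functions shows that $\int|\sigma_\nu-\sigma_{\nu'}|\le\|\nu-\nu'\|_1$.

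The first lemma says that any continuous way of fitting a score to a link produces, for some link, a score that is good for all links.

**Lemma 2.** *Let $W:\Sigma\to\mathcal B$ be continuous, with $L(W(\nu),\sigma_\nu)\le\mathrm{OPT}(\sigma_\nu)+\alpha$ for all $\nu$. Then there is a $\nu$ such that every $w\in\mathcal B$ with $\|w-W(\nu)\|_2\le\eta^2$ satisfies*
$$R(w,\sigma)\le\mathrm{OPT}(\sigma)+\alpha+7\eta\qquad\text{for every link }\sigma .$$

*Proof.* The function $R$ may be discontinuous in $w$, so we smooth it. Let $U$ be independent and uniform on $[-\eta,\eta]$. Define $\tilde C_w$ and $\tilde R$ like $C_w$ and $R$, with $w\cdot X+U$ in place of $w\cdot X$. Then
$$R(w,\sigma)\le\tilde R(w,\sigma)\le L(w,\sigma)+\eta,\qquad|\tilde R(w,\sigma)-\tilde R(w',\sigma)|\le\|w-w'\|_2/\eta. \tag{10}$$
The first inequality holds because a random threshold is no better than the best fixed one. The second follows from (1) by taking $\tau=r$. The third holds because $U$ has density $1/(2\eta)$.

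Both $\tilde R(w,\sigma)$ and $\mathrm{OPT}(\sigma)$ are $1$-Lipschitz in $\sigma$ for the $L_1$ norm. So
$$V(w,\nu)=\tilde R(w,\sigma_\nu)-\mathrm{OPT}(\sigma_\nu)$$
is $2$-Lipschitz in $\nu$ for the $\ell_1$ norm.

It is also concave in $\nu$. Its first term is $2\sum_p\nu_p\tilde C_w(p)$, which is linear. For the second term, note that
$$\Phi_{\sigma_\nu}(s)=\min\Big\{\sum_pp\,l_p:\ 0\le l_p\le2\nu_p,\ \sum_pl_p=s+1\Big\}$$
is jointly convex in $(s,\nu)$. Thus $L(w,\sigma_\nu)$ is jointly convex in $(w,\nu)$, and $\mathrm{OPT}(\sigma_\nu)$ is convex.

Define
$$T(\nu)=\arg\max_{\nu'\in\Sigma}\big[V(W(\nu),\nu')-\eta\|\nu'\|_2^2\big].$$
By (10) and (S), $T$ is continuous, so Brouwer's theorem gives a fixed point. We use only that $\|T(\nu)-\nu\|_1\le\eta$. For every $\nu'$,
$$V(W(\nu),\nu')\le V(W(\nu),T(\nu))+\eta\le V(W(\nu),\nu)+3\eta\le\alpha+4\eta .$$
Rounding its values shows that any link is within $\eta$ in $L_1$ of some $\sigma_{\nu'}$, which costs another $2\eta$. By (10), passing from $W(\nu)$ to $w$ costs $\eta$. ∎

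The second lemma lets $W$ depend on only a few parameters. Put $q=\lceil\eta^{-1/2}\rceil$ and $\Pi=([0,1]\times[0,2])^{3q}$. For $\pi=(p_j,o_j)_{j=1}^{3q}\in\Pi$, let
$$\Phi_\pi(s)=\max\Big\{0,\ \max_j\big(p_j(s+1)-o_j\big)\Big\}.$$
This function is convex, has slopes in $[0,1]$, and vanishes at $-1$. It is therefore the integral of a link $\sigma_\pi$. Also $\|\Phi_\pi-\Phi_{\pi'}\|_\infty\le3\|\pi-\pi'\|_\infty$.

**Lemma 3.** *There is a map $\sigma\mapsto\pi(\sigma)\in\Pi$, continuous in $\Phi_\sigma$ for the uniform norm, such that $\|\Phi_\sigma-\Phi_{\pi(\sigma)}\|_\infty\le\eta/4$.*

*Proof.* For $j=0,\dots,3q$, let $\tau_j=-1+j/q$ and
$$s_j=\arg\min_{s\in[-1,1]}\big[\Phi_\sigma(s)+\tfrac12(s-\tau_j)^2\big],\qquad p_j=\tau_j-s_j,\qquad o_j=p_j(s_j+1)-\Phi_\sigma(s_j).$$
By strong convexity, these numbers are continuous in $\Phi_\sigma$. By optimality, the line $p_j(s+1)-o_j$ supports $\Phi_\sigma$ on $[-1,1]$ at $s_j$.

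We check that $p_j\in[0,1]$. If $s_j>-1$, then $p_j$ is at least the left derivative at $s_j$, and otherwise $p_j=\tau_j+1\ge0$. If $s_j<1$, then $p_j$ is at most the right derivative at $s_j$, and otherwise $p_j=\tau_j-1\le1$. Evaluating the line at $-1$ gives $o_j\ge0$, and $\Phi_\sigma\ge0$ gives $o_j\le2$.

It follows that $s_0=-1$, that line $0$ is identically zero, and that $s_{3q}=1$. By convexity, the increments $s_{j+1}-s_j$ and $p_{j+1}-p_j$ have nonnegative product. Their sum is $1/q$, so both are nonnegative. On $[s_j,s_{j+1}]$, line $j$ lies below $\Phi_\sigma$ by at most their product, which is at most $1/(4q^2)\le\eta/4$. ∎

**The algorithm.** Let $\Pi_0\subset\Pi$ be a grid that comes within $\eta^5/12$ of every point of $\Pi$ in the $\ell_\infty$ norm. Then $\log|\Pi_0|=O(\eta^{-1/2}\log(1/\eta))$, and every $\Phi_\sigma$ is uniformly within $\eta/3$ of $\Phi_\pi$ for some $\pi\in\Pi_0$.

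Draw two samples $D_1,D_2$, each of size $n=O(\eta^{-2}\log(|\Pi_0|/\delta))$. Subscripts $1$ and $2$ denote empirical quantities on these samples.

1. For each $\pi\in\Pi_0$, find $w_\pi\in\mathcal B$ that minimizes $L_1(w,\sigma_\pi)+\eta\|w\|_2^2$ up to $\eta^5/2$.
2. Let $f_\pi$ be the isotonic regression of the labels of $D_2$ on $w_\pi\cdot x$.
3. Return the $f_\pi$ that minimizes
$$\mathrm{gap}(\pi)=\max_{\pi'\in\Pi_0}\big[R_2(w_\pi,\sigma_{\pi'})-L_1(w_{\pi'},\sigma_{\pi'})\big].$$

Each fit in step 1 takes $\mathrm{poly}(1/\eta)$ projected subgradient steps. The whole algorithm uses $d\,|\Pi_0|^2\,\mathrm{poly}(n,1/\eta)$ operations, as claimed.

**Uniform convergence.** With probability at least $1-\delta$, both of the following events hold.

- (E1) $|L_1(w,\sigma)-L(w,\sigma)|\le\eta$ for all $w\in\mathcal B$ and all links $\sigma$.
- (E2) For all $\pi\in\Pi_0$, all intervals $Q$ and both labels $y$, the frequency of $\{w_\pi\cdot X\in Q,\ Y=y\}$ in $D_2$ is within $\eta$ of its probability.

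For a fixed link, the loss is $1$-Lipschitz in the action and bounded by $2$. The resulting class over $w\in\mathcal B$ has Rademacher complexity at most $1/\sqrt n$ (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.9 and 26.10). A union bound gives accuracy $\eta/3$ on $\Pi_0$, and approximation extends this to (E1). For (E2), condition on $D_1$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality for each $\pi$ and $y$.

Since $p-Y=p\mathbf 1_{Y=0}-(1-p)\mathbf 1_{Y=1}$, event (E2), equation (1) and Claim 1 imply that for all $\pi\in\Pi_0$ and all links $\sigma$,
$$|R_2(w_\pi,\sigma)-R(w_\pi,\sigma)|\le2\eta,\qquad L(k_\sigma\circ f_\pi,\sigma)\le R_2(w_\pi,\sigma)+2\eta. \tag{11}$$

**Some candidate has a small gap.** Let $W(\nu)$ be the exact minimizer over $\mathcal B$ of $L_1(w,\sigma_{\pi(\sigma_\nu)})+\eta\|w\|_2^2$. It is continuous in $\nu$ by Lemma 3 and (S). By (E1) and Lemma 3, it satisfies the hypothesis of Lemma 2 with $\alpha=4\eta$.

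Take the $\nu$ given by Lemma 2, and let $\pi$ be the grid point nearest to $\pi(\sigma_\nu)$. The objectives defining $w_\pi$ and $W(\nu)$ differ by at most $\eta^5/4$. So (S) gives $\|w_\pi-W(\nu)\|_2\le\eta^2$. Hence $R(w_\pi,\sigma)\le\mathrm{OPT}(\sigma)+11\eta$ for all $\sigma$. By (11) and (E1), $\mathrm{gap}(\pi)\le14\eta$.

**The output is an omnipredictor.** Let $f=u(w\cdot x)$ be the output. Given $\sigma$, choose $\pi'\in\Pi_0$ with $\|\Phi_\sigma-\Phi_{\pi'}\|_\infty\le\eta/3$. By Claim 1, $R_2$ is a minimum of losses, so it changes by at most $\eta/3$ when $\sigma$ is replaced by $\sigma_{\pi'}$. Therefore
$$L(k_\sigma\circ f,\sigma)\le R_2(w,\sigma_{\pi'})+3\eta\le L_1(w_{\pi'},\sigma_{\pi'})+17\eta\le\mathrm{OPT}(\sigma)+20\eta .$$
The last step uses the choice of $w_{\pi'}$ and (E1).

**The output is calibrated.** Following Gao et al. (2017), we write the estimate as an integral of its thresholds:
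$$Y-f=\int_0^1\big(\mathbf 1_{Y=1,\ f\le r}-\mathbf 1_{Y=0,\ f>r}\big)\,dr .$$
After multiplication by $\mathbf 1_{p_1<f\le p_2}$, both terms are indicators of events covered by (E2). The calibration measure of $f$ on $D_2$ is zero by Claim 1. Hence $c(f)\le2\eta$. ∎

### Proof of Claim 2

We use the following result (Etessami and Yannakakis, 2010, Proposition 2.2). Suppose a self-map of a rational polytope can be evaluated exactly in polynomial time and has a Lipschitz constant of polynomial bit length. Then finding a point that it moves by at most a given positive amount is in PPAD.

Keep $\eta$ as above. Work directly with $\mathcal P$, and let $W(\nu)$ minimize $L(w,\sigma_\nu)+\eta\|w\|_2^2$ over $\mathcal B$. Lemma 2 applies with $\alpha=\eta$. By (S) and (10), the map $T$ from its proof satisfies
$$\|T(\nu)-T(\nu')\|_2^2\le\frac{2\|W(\nu)-W(\nu')\|_2}{\eta^2},\qquad\|W(\nu)-W(\nu')\|_2^2\le\frac{2\|\nu-\nu'\|_1}{\eta}.$$

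Both maps can be evaluated to any inverse-polynomial accuracy in polynomial time. Computing $W(\nu)$ is a convex program. Each $\tilde C_w(p)$ is the minimum of an explicit piecewise linear function of $\tau$. Finally, $T(\nu)$ is found by minimizing the jointly convex function
$$L(w',\sigma_{\nu'})-2\sum_p\nu_p'\tilde C_{W(\nu)}(p)+\eta\|\nu'\|_2^2$$
over $(w',\nu')\in\mathcal B\times\Sigma$.

Interpolate such approximate values of $T$, taken in $\Sigma$, on a standard triangulation of $\Sigma$ with mesh $\mathrm{poly}(\eta)$. This gives an exactly computable Lipschitz self-map within $\eta/2$ of $T$ in $\ell_1$. An $\eta/2$-approximate fixed point of that map has $\|T(\nu)-\nu\|_1\le\eta$, which is all that the proof of Lemma 2 needs.

Compute a rational $w\in\mathcal B$ within $\eta^2$ of $W(\nu)$, and return the isotonic regression along $w$. By Claim 1, it is an $8\eta$-omnipredictor. ∎

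### Proof of Claim 3

We use the calibrated multiaccuracy algorithm of Gopalan et al. (2023). Given a finite set $\mathcal H$ of Boolean functions, it runs in time $\mathrm{poly}(|\mathcal H|,1/\eta,\log(1/\delta))$ and returns a function $f$ of their values. With probability at least $1-\delta$,
$$\mathbb E\big|\mathbb E[Y\mid f]-f\big|\le\eta\qquad\text{and}\qquad|\mathbb E[(Y-f)\chi]|\le\eta\quad\text{for all }\chi\in\mathcal H .$$

Keep $\eta$, $q$ and a sample $D_1$ satisfying (E1) as above, and divide the failure probability among all the samples drawn. We grow a list of scores, starting with $w=0$. For each listed $w$, let $\hat C_w$ be the version of $C_w$ on a fresh sample, large enough to estimate every threshold cost along $w$ within $\eta$. Let $\hat C$ be the pointwise minimum of these curves.

In each round, maximize the concave function
$$2\sum_p\nu_p\hat C(p)-L_1(w,\sigma_\nu)$$
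over $(w,\nu)$ up to $\eta$. Stop if the value found is at most $5\eta$, and otherwise add $w$ to the list. In the latter case,
$$2\sum_p\nu_p\hat C_w(p)\le R(w,\sigma_\nu)+2\eta\le L_1(w,\sigma_\nu)+3\eta<2\sum_p\nu_p\hat C(p)-2\eta .$$
So $\hat C$ drops by more than $\eta$ at some grid point. Its values lie in $[-1,0]$, so there are $O(\eta^{-2})$ rounds. At the end, (E1) and rounding of links give
$$\int_{-1}^1\hat C(\sigma(r))\,dr\le\mathrm{OPT}(\sigma)+9\eta\qquad\text{for every link }\sigma .$$

The curve $\hat C$ is a minimum of lines with slopes in $[0,1]$, and each line is the empirical cost of one halfspace. Cut $[0,1]$ into $O(q)$ intervals of length at most $1/q$, inside each of which the slope of $\hat C$ varies by at most $1/q$. From each interval keep one line that is active in its interior, and let $\mathcal H$ consist of the corresponding halfspace indicators.

Dropping the other lines raises the curve by at most $1/q^2\le\eta$. So for every $p$, some $\chi\in\mathcal H$ has $\mathbb E[(p-Y)\chi]\le\hat C(p)+2\eta$. Learn $f$ from $\mathcal H$ as above. Then
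$$\mathbb E[(p-Y)\mathbf 1_{f>p}]\le\mathbb E[(p-f)\mathbf 1_{f>p}]+\eta\le\mathbb E[(p-f)\chi]+\eta\le\hat C(p)+4\eta .$$
By (1), $L(k_\sigma\circ f,\sigma)\le\mathrm{OPT}(\sigma)+17\eta$ for every link $\sigma$. ∎
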